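# Inverting the Distributional Successor Measure at a Single State

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of an environment is encoded in the distributional successor measure (SM) at one source state. We show that on finite state spaces it determines every reachable transition probability, unless the discount factor solves $\gamma^a+\gamma^b=1$ for some positive integers $a,b$. Each of these discount factors admits a counterexample. At all others, a single scalar return distribution already suffices, for every reward function outside finitely many hyperplanes. Moreover, the Wasserstein distance between the return distributions of any two models is then comparable to their occupancy-weighted transition error, which is a converse to the simulation lemma. Finally, when the source state is recurrent, the distributional SM determines the dynamics at every discount factor, even on countable state spaces.

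## 1. Introduction

The successor representation (Dayan, 1993) records the expected discounted time that a policy spends in each state. Wiltzer et al. (2024) introduced the *distributional successor measure*, which records the full law of these discounted times. From its value at a source state, one obtains the return distribution at that state for any deterministic reward function.

Wiltzer et al. make two observations about the information involved. The ordinary SM, known at *all* source states, determines the transition kernel (their Appendix F). On the other hand, different trajectories can have the same occupancy measure, which obstructs zero-shot evaluation of stochastic rewards (their Appendix C.2). Their example of this has $\gamma+\gamma^2=1$. Together, these observations raise a question: *does the distributional SM at a single source state determine the dynamics?*

With $n$ states, the ordinary SM at one source has only $n-1$ degrees of freedom, against $n(n-1)$ for the kernel. A sample from the distributional SM generally does not reveal its trajectory either. Any positive answer must therefore use the Markov structure of the whole law.

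We give an exact answer for finite state spaces. Identification holds for all chains if and only if $\gamma^a+\gamma^b\ne1$ for all positive integers $a,b$. In particular, it holds at every rational discount factor other than $1/2$. Our main technical result shows that one generic return distribution is enough, and that the model is a Lipschitz function of it, uniformly over all Markov models on the state space. No irreducibility, mixing, or lower bound on the transition probabilities is assumed.

## 2. Background

Throughout, $\gamma\in(0,1)$ is known. Except in Section 5, the state space $\mathcal X$ is finite with $n$ elements. A fixed policy induces a transition kernel $P$, with rows $P_x$. A *model* is a pair $(\mu,P)$, where $\mu$ is an initial distribution. Primes mark the objects associated with a second model on $\mathcal X$. One object *determines* another if any two models that agree on the first also agree on the second.

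### 2.1. The Distributional SM

For a trajectory $(X_t)_{t\ge0}$, let
$$N=\sum_{t\ge0}\gamma^t\delta_{X_t},\qquad M=(1-\gamma)N.$$
The distributional SM $\daleth(x)$ is the law of $M$ given $X_0=x$. Its mean is the ordinary SM $\Psi(\cdot\mid x)$. We write $\daleth(\mu)$ and $\Psi(\cdot\mid\mu)$ for their averages over $x\sim\mu$.

For a reward function $r:\mathcal X\to\mathbb R$, the return is $\langle r,N\rangle$. It lies in an interval of length $R=(\max r-\min r)/(1-\gamma)$. Let $\eta_x$ be its law given $X_0=x$, and let $\eta=\sum_x\mu_x\eta_x$. If $\mathcal U_x$ denotes the pushforward through $s\mapsto(s-r(x))/\gamma$, the distributional Bellman equation (Bellemare et al., 2023) reads
$$\mathcal U_x\eta_x=\sum_yP_{xy}\eta_y.\tag{1}$$

### 2.2. Model Error

We compare two models by
$$\Delta=\|\mu-\mu'\|_1+\frac{\gamma}{1-\gamma}\sum_x\Psi(x\mid\mu)\,\|P_x-P'_x\|_1.$$
Thus $\Delta=0$ exactly when the initial distributions and all reachable rows agree.

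Let $w_1$ be the 1-Wasserstein distance on $\mathbb R$. Let $W$ be the 1-Wasserstein distance between laws of occupancy measures, with total variation as the base distance. The following is a distributional form of the simulation lemma of Kearns and Singh (2002). Proofs of all statements appear in Appendix A.

**Lemma 2.1.** *Any two models satisfy*
$$w_1(\eta,\eta')\le R\,W(\daleth(\mu),\daleth'(\mu')),\qquad W(\daleth(\mu),\daleth'(\mu'))\le\Delta/2.$$

## 3. Identifying the Dynamics

For $\gamma<1/2$, the first state of a trajectory is the only one with $M(x)>1/2$, so $M$ can be decoded step by step. For $\gamma>1/2$, decoding breaks down even with two states. There, $M$ amounts to a number written in base $1/\gamma$ with digits $0$ and $1$, and almost every such number has a continuum of expansions (Sidorov, 2003). Nevertheless, only a discrete set of discount factors causes ambiguity in the *law* of $M$.

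### 3.1. Resonant Discount Factors

**Definition 3.1 (Resonance).** A discount factor is *resonant* if $\gamma^a+\gamma^b=1$ for some integers $a,b\ge1$.

The smallest resonant values are $0.5,\ 0.618\ldots,\ 0.682\ldots,\ 0.707\ldots$. Since resonance forces $\gamma^{\max(a,b)}\ge1-\gamma$, these values accumulate only at $1$. By the rational root theorem, the only rational one is $1/2$.

**Theorem 3.2 (Identification from one state).** *The following are equivalent, where (ii)–(iv) are asserted for every finite $\mathcal X$ and every source state $o\in\mathcal X$.*

*(i) $\gamma$ is not resonant.*

*(ii) There is a reward function for which $\eta_o$ determines $P_x$ at every $x$ reachable from $o$.*

*(iii) $\daleth(o)$ determines $P_x$ at every $x$ reachable from $o$.*

*(iv) $\daleth(o)$ determines the return distribution at $o$ for all bounded stochastic rewards, drawn independently at each visit from a given state-dependent law.*

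At a non-resonant discount factor, $\daleth(o)$ therefore determines the distributional SM at every reachable state and for every other discount factor. Part (iv) shows that, although the linear factorization of Wiltzer et al. does not extend to stochastic rewards, the information needed to evaluate them is still present.

### 3.2. Failure at Resonance

**Example 3.3.** Let $\gamma^a+\gamma^b=1$. Consider the deterministic chain on distinct states with trajectory
$$o,\ x_1,\dots,x_a,\ (x_{a+1},\dots,x_{a+b})^\infty.$$
Here $N(x_1)=\gamma$ and $N(x_{a+1})=\gamma^{a+1}/(1-\gamma^b)=\gamma$. Exchanging the names of these two states changes the kernel and preserves $\daleth(o)$.

The failure also occurs for stochastic chains with a common recurrent class.

**Example 3.4.** Let $\gamma+\gamma^2=1$ and $\mathcal X=\{o,0,1\}$. State $o$ moves to $1$, and $1$ moves to $0$. State $0$ stays put with probability $\gamma$ and otherwise moves to $1$. By (1), $N(1)$ is uniform on $[0,1]$ from state $0$, and uniform on $[1,1+\gamma]$ from state $1$. From state $1$ we also have $N(0)=2+\gamma-N(1)$, so the law of $(N(0),N(1))$ is symmetric. Hence $\daleth(o)$ does not reveal which of the two states has the self-loop.

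## 4. A Converse to the Simulation Lemma

The positive part of Theorem 3.2 follows from a quantitative statement about a single reward function.

### 4.1. Generic Rewards

**Definition 4.1 (Generic reward).** Let
$$\Gamma=\{0\}\cup\Big\{\pm\gamma^j,\ \pm\frac{\gamma^j}{1-\gamma^L}\ :\ j,L\in\mathbb Z,\ |j|\le2n,\ 1\le L\le n\Big\}.$$
A reward function $r$ is *generic* if $\langle r,u\rangle\ne0$ for every nonzero vector $u$ with coordinates in $\Gamma+\Gamma+\Gamma$.

This excludes finitely many hyperplanes, which do not depend on the model. Any reward function becomes generic almost surely after an arbitrarily small random perturbation with a density. Some exclusions are necessary, since two different deterministic chains must not have the same return.

**Theorem 4.2 (Converse simulation lemma).** *Let $\gamma$ be non-resonant and $r$ generic. There is $c=c(\mathcal X,\gamma,r)>0$ such that every pair of models on $\mathcal X$ satisfies*
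$$c\,\Delta\le w_1(\eta,\eta')\le\tfrac R2\,\Delta.$$

With Lemma 2.1, this makes three errors equivalent up to constants: that of the model, that of its distributional SM, and that of one return distribution. A Markov model on $\mathcal X$ that fits the return distribution of one generic reward must fit those of all rewards.

The heart of the proof is the following independence property. We state it for generalized functions (Schwartz distributions) so that it also covers infinitesimally close models.

**Proposition 4.3.** *Let $\gamma$ be non-resonant and $r$ generic, and let $P,P'$ be kernels on $\mathcal X$. For each $x$, let $V_x$ be a real vector space of compactly supported generalized functions on $\mathbb R$, and put $V=\sum_xV_x$. Suppose that for all $x$,*
$$\eta_x,\eta'_x\in V_x,\qquad\dim V_x\le2,\qquad\mathcal U_xV_x\subseteq V.$$
*Then the sum $\sum_xV_x$ is direct.*

For instance, take $V_x=\operatorname{span}(\eta_x,\eta'_x)$. An equality $\sum_x\mu_x\eta_x=\sum_x\mu'_x\eta'_x$ must then hold term by term, however much the supports overlap. Equation (1) lets us repeat this argument one step further along the trajectory.

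### 4.2. Learning from Returns

Theorem 4.2 allows the dynamics to be estimated without observing any state or individual reward.

**Corollary 4.4.** *Under the conditions of Theorem 4.2, observe $K$ independent returns from $(\mu,P)$. Let $(\mu',P')$ be a model whose return distribution is closest in $w_1$ to their empirical law. Then*
$$\mathbb E[\Delta]\le\frac{R}{c\sqrt K}.$$

**Remark 4.5.** The constant $c$ comes from a compactness argument, and we have no explicit lower bound on it. It must be small for large $n$. Among the $n!$ deterministic models that traverse all states and remain in the last, two have returns within $R/(n!-1)$, while $\Delta\ge2\gamma^n$. Hence $c\le R\gamma^{-n}/(2(n!-1))$. The corollary gives a parametric rate on a fixed state space, but not a scalable algorithm.

## 5. Recurrent Source States

In Examples 3.3 and 3.4, the chain never returns to its source. If it returns almost surely, as in a continuing task with resets, resonance is harmless.

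**Theorem 5.1.** *Let $\mathcal X$ be finite or countable, and let $\gamma\in(0,1)$ be arbitrary. Suppose that $o$ is recurrent for $P$, and that $P'$ is any kernel with $\daleth'(o)=\daleth(o)$. Then $P'_x=P_x$ for every $x$ reachable from $o$.*

In particular, an irreducible finite chain is determined by its distributional SM at any one given state. The proof is independent of Section 4. It recovers the joint law of the length and occupancy of an excursion from $o$, and then extracts the kernel from low-order moments of that law.

## 6. Related Work

Closest to our question is the work of Pemmasani (2026), on *undiscounted* occupation times of irreducible finite chains in continuous time. Their law determines the generator up to time reversal and certain reversals of blocks, and determines it exactly from a generic start. That analysis uses the Feynman–Kac matrix exponential and principal minors. Discounting makes the potential time-dependent, which removes this spectral structure, and the obstruction that we find is arithmetic. Theorem 4.2 also covers reducible chains, uses only one scalar projection of the occupancy, and is uniformly Lipschitz.

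Value equivalence (Grimm et al., 2020) and distribution equivalence (Kastner et al., 2023) group models by their predictions. Under the conditions of Theorem 4.2, agreement of one return distribution already forces agreement of the policy's reachable dynamics. Letcher et al. (2026) study recovery of a kernel from $Q$-values for a collection of rewards, and Batra (2026) studies recovery from optimal actions. Letcher et al. also show that, for a single state reward, even the $Q$-values of all policies at all discount factors can fail to identify the kernel. Classical identifiability results for functions of Markov chains (Blackwell and Koopmans, 1957) observe the ordered output sequence.

Returns are Markov-modulated perpetuities (Alsmeyer and Buckmann, 2017). A related injectivity question for exponential functionals of Lévy processes was studied by Behme and Lindner (2015). The first step in the proof of Theorem 5.1 inverts the standard moment recursion for perpetuities (Vervaat, 1979). Our use of support endpoints resembles valuation arguments for Mahler equations (Chyzak et al., 2018), and the count of trees and unicyclic components is familiar from gain graphs (Zaslavsky, 1991).

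## 7. Conclusion

This paper identifies exactly the discount factors at which the distributional SM at one state is a complete model of a policy's reachable dynamics on finite state spaces. At those discount factors, one generic return distribution carries the same information, with Lipschitz stability. We leave open the size of the stability constant and the case of transient sources in infinite state spaces.

## Appendix A. Proofs

### A.1. The Simulation Lemma

*Proof of Lemma 2.1.* For any two trajectories, $|\langle r,N\rangle-\langle r,N'\rangle|\le R\,\mathrm{TV}(M,M')$. This gives the first inequality.

For the second, couple the chains maximally at each step until the first time $\tau$ at which they disagree. Then $\mathrm{TV}(M,M')\le\gamma^\tau$, and
$$\Pr(\tau=0)=\tfrac12\|\mu-\mu'\|_1,\qquad\Pr(\tau=t+1)\le\tfrac12\,\mathbb E\|P_{X_t}-P'_{X_t}\|_1.$$
Summing gives $\mathbb E[\gamma^\tau]\le\Delta/2$. ∎

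### A.2. Independence of Return Distributions

In this subsection, $\gamma$ is non-resonant and $r$ is generic. A *signed power* is a number $\pm\gamma^j$ with $j\in\mathbb Z$. A vanishing sum of three signed powers can be written as $\gamma^i=\gamma^j+\gamma^k$ with $j,k>i$. Non-resonance therefore gives:

> **(NR)** Three signed powers never sum to zero. In particular, $1-\gamma^L$ is not a signed power for any $L\ge1$.

A *lasso* is a trajectory $\lambda=x_0\cdots x_{T-1}(x_T\cdots x_{T+L-1})^\infty$, where $T\ge0$, $L\ge1$, and $x_0,\dots,x_{T+L-1}$ are distinct. Its first $T$ states form its *tail*, and the others form its *cycle*. For $t<T+L$, its occupancy $N_\lambda(x_t)$ equals $\gamma^t$ on the tail and $\gamma^t/(1-\gamma^L)$ on the cycle.

**Lemma A.1.** *Distinct lassos have distinct returns.*

*Proof.* By genericity, equal returns imply equal occupancies. By (NR), the tail consists exactly of the states whose occupancy is a power of $\gamma$. The remaining visited states form the cycle, which gives $L$. The occupancy of each state now gives its first visit time. ∎

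*Proof of Proposition 4.3.* We bound $\dim V$ from below by counting right endpoints of supports.

**Step 1: endpoints.** For nonzero $\nu\in V$, call $m(\nu)=\max\operatorname{supp}\nu$ its *endpoint*. If $m(\nu)>m(\tilde\nu)$, then $m(\nu+\tilde\nu)=m(\nu)$. Hence elements with distinct endpoints are linearly independent.

Call the numbers $m_x=m(\eta_x)$ and $m'_x=m(\eta'_x)$ *anchors*. The measures in (1) are nonnegative, so
$$m_x=r(x)+\gamma\max_{y:P_{xy}>0}m_y.$$
Fix one maximizing successor for each state. Following these successors from $x$ gives a lasso $\lambda_x$ with return $m_x$. Define $\lambda'_x$ in the same way from $P'$. By Lemma A.1, the sets $\{m_x,m'_x\}$ are disjoint for different $x$.

**Step 2: reduction to a count.** Let $Y$ be the set of states $y$ for which some nonzero $\nu_y\in V_y$ satisfies
$$s_y:=m(\nu_y)\notin\{m_y,m'_y\}.\tag{2}$$
Fix such a $\nu_y$ for each $y\in Y$. The space $V_y$ has at most two distinct endpoints, so $m_y=m'_y$. Lemma A.1 then gives
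$$\lambda_y=\lambda'_y\qquad(y\in Y).\tag{3}$$

Put $V^0_y=\mathbb R\eta_y$ for $y\in Y$, and $V^0_x=V_x$ for $x\notin Y$. Every nonzero element of $V^0_x$ has its endpoint in $\{m_x,m'_x\}$. So the sum of the $V^0_x$ is direct, has dimension $\sum_x\dim V_x-|Y|$, and has only anchors as endpoints. It therefore suffices to find $|Y|$ distinct endpoints of elements of $V$ that are not anchors, since this gives $\dim V\ge\sum_x\dim V_x$.

**Step 3: a graph of endpoints.** For each $y\in Y$, draw one edge labelled $y$ from $s_y$ to
$$(s_y-r(y))/\gamma=m(\mathcal U_y\nu_y).$$
The result is a directed multigraph with $|Y|$ edges, possibly including loops. Its vertices are real numbers, each of which is the endpoint of an element of $V$. Paths, cycles and components below ignore edge directions.

Consider a walk from $s$ to $s^*$ along distinct edges $y_1,\dots,y_p$. Set $\sigma_i=1$ if the $i$th edge is traversed forwards, and $\sigma_i=-1$ otherwise. Let $J_i=\sigma_1+\dots+\sigma_i$, with $J_0=0$, and let $J=J_p$. Define a vector $\kappa$ by
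$$\kappa(y_i)=\sigma_i\gamma^{\min(J_{i-1},J_i)},$$
with all other coordinates zero. Induction along the walk gives
$$s=\langle r,\kappa\rangle+\gamma^Js^*,\qquad J=\sum_z\operatorname{sign}\kappa(z).\tag{4}$$
Since $p\le n$, every vector to which we apply genericity below has coordinates in $\Gamma+\Gamma+\Gamma$.

**Step 4: a component with a cycle has only one cycle and no anchor.** Let $\ell$ be the sum of the signs around a cycle. If $\ell=0$, then (4) gives $\langle r,\kappa\rangle=0$ with $\kappa\ne0$, contrary to genericity. So we may orient the cycle to make $\ell>0$.

From any vertex $s$ of the component, follow a shortest path to the cycle and then go around it once. Split the vector of this walk as $\kappa=\kappa_{\rm path}+\kappa_{\rm cycle}$. Applying (4) to the path and to the whole walk, and eliminating the vertex where the path meets the cycle, gives
$$s=\langle r,u\rangle,\qquad u=\kappa_{\rm path}+\frac{\kappa_{\rm cycle}}{1-\gamma^\ell}.$$
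By genericity, $s$ determines $u$. The support of $u$ is the edge set of the walk, which contains exactly one cycle. Hence the component has only one cycle.

Suppose that $s\in\{m_x,m'_x\}$. By genericity, $u$ is then the occupancy of $\lambda_x$ or $\lambda'_x$, so $u\ge0$. All edges of the walk are therefore traversed forwards, and $u$ is the occupancy of the lasso spelled by their labels. Lemma A.1 gives $y_1=x$. Thus $s=s_x$, contradicting (2).

**Step 5: no component contains two anchors.** Suppose that a path joins distinct anchors $s$ and $s^*$. Reversing it if necessary, assume $J\ge0$. Let $\lambda,\lambda^*$ be lassos from Step 1 with returns $s,s^*$. By (4) and genericity,
$$\kappa=N_\lambda-\gamma^JN_{\lambda^*}.\tag{5}$$
Recall that every coordinate of $\kappa$ is zero or a signed power. Let $i(z)$ be the first time at which $\lambda$ visits $z$. Let $i^*(z)$ be $J$ plus the first time at which $\lambda^*$ visits $z$. For the first label $y=y_1$, we claim that
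$$\kappa(y)=\gamma^{i(y)}\quad\text{or}\quad\kappa(y)=-\gamma^{i^*(y)}.\tag{6}$$

The claim yields a contradiction. By its definition, $\kappa(y)$ is $1$ if the first edge is traversed forwards, and $-\gamma^{-1}$ otherwise. Since $i^*\ge0$, (6) forces a forward edge and $i(y)=0$. Then $\lambda$ starts at $y$, so $s_y=s\in\{m_y,m'_y\}$, contrary to (2).

We now prove (6). Since $\kappa(y)\ne0$, at least one of the two lassos visits $y$. By (3), each one that does continues from there as $\lambda_y$.

First suppose that $\lambda_y$ never returns to $y$. If both lassos visited $y$, then $\kappa(y)=\gamma^{i(y)}-\gamma^{i^*(y)}$ would violate (NR). So exactly one visits it, and (6) follows from (5).

Otherwise, $y$ lies on the cycle $C$ of $\lambda_y$, of length $L$. If only one lasso visited $y$, then (5) would make $1-\gamma^L$ a signed power. So both lassos end in $C$, with the same cyclic order. For $z\in C$, write $k(z)=i^*(z)-i(z)$, so that
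$$\kappa(z)=\gamma^{i(z)}\varphi(k(z)),\qquad\varphi(k)=\frac{1-\gamma^k}{1-\gamma^L}.$$
Each $\varphi(k(z))$ is zero or a signed power, and $k(y)\ne0$. Since $\varphi(L)=1$ and $\varphi(-L)=-\gamma^{-L}$, it suffices to show that $k(y)=\pm L$.

- *The lassos enter $C$ at different states.* Then $k$ takes exactly two values on $C$, of the form $k_0$ and $k_0+L$. We have $\varphi(k_0+L)-\varphi(k_0)=\gamma^{k_0}$, so by (NR) one of the terms on the left is zero. Thus $k_0\in\{0,-L\}$, and $k(y)=\pm L$.

- *The lassos enter $C$ at the same state.* Then $k$ is the nonzero constant $J+T^*-T$, where $T,T^*$ are the tail lengths. A state in both tails has $\kappa(z)=\gamma^{i(z)}-\gamma^{i^*(z)}$, which must be zero by (NR). A state only in the tail of $\lambda$ has $\kappa(z)>0$, and a state only in the tail of $\lambda^*$ has $\kappa(z)<0$. The second identity in (4) therefore reads $J=T-T^*+L\operatorname{sign}k$. Hence $k=\pm L$.

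**Step 6: the count.** By Steps 4 and 5, each component is either a tree with at most one anchor, or has exactly one cycle and no anchor. In both cases it has at least as many non-anchor vertices as edges. The graph thus has at least $|Y|$ non-anchor vertices, as Step 2 required. ∎

### A.3. The Converse Simulation Lemma

*Proof of Theorem 4.2.* The upper bound is Lemma 2.1. For the lower bound, we rescale the difference between two models separately at each state and pass to a limit.

**Step 1: rescaling.** For a pair of models with $\Delta>0$, let
$$\epsilon_x=\sum_{t\ge0}\gamma^t\,\mathbb E_x\|P_{X_t}-P'_{X_t}\|_1,$$
where the expectation is under $P$. Then
$$\epsilon_x=\|P_x-P'_x\|_1+\gamma\sum_yP_{xy}\epsilon_y,\qquad\Delta=\|\mu-\mu'\|_1+\gamma\sum_y\mu_y\epsilon_y.$$
Lemma 2.1 gives $w_1(\eta_x,\eta'_x)\le R\epsilon_x$.

Let $S=\{x:\epsilon_x>0\}$. Put $\zeta_x=(\eta'_x-\eta_x)/\epsilon_x$ for $x\in S$, and $\zeta_x=0$ otherwise. Thus $\eta'_x=\eta_x+\epsilon_x\zeta_x$ for all $x$. For $x\in S$ and $y\in\mathcal X$, define
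$$D_{xy}=\frac{P'_{xy}-P_{xy}}{\epsilon_x},\quad Q_{xy}=\frac{P_{xy}\epsilon_y}{\epsilon_x},\quad d_y=\frac{\mu'_y-\mu_y}{\Delta},\quad q_y=\frac{\mu_y\epsilon_y}{\Delta}.$$
The vectors $Q_x$ and $q$ are nonnegative and vanish outside $S$. From (1) and the recursions above,
$$\mathcal U_x\zeta_x=\sum_y(D_{xy}\eta'_y+Q_{xy}\zeta_y),\qquad\|D_x\|_1+\gamma\sum_yQ_{xy}=1\qquad(x\in S),\tag{7}$$
$$\frac{\eta'-\eta}{\Delta}=\sum_y(d_y\eta'_y+q_y\zeta_y),\qquad\|d\|_1+\gamma\sum_yq_y=1.\tag{8}$$

**Step 2: passing to a limit.** Suppose that no $c>0$ exists. Then there is a sequence of pairs with $\Delta>0$ and $w_1(\eta,\eta')/\Delta\to0$. Pass to a subsequence along which $S$ is constant and the bounded quantities $P,P',\epsilon,D,Q,d,q$ converge. By Lemma 2.1, $\eta_x$ and $\eta'_x$ converge to the return distributions of the limiting kernels.

For $x\in S$, $\zeta_x$ is the derivative of a difference of distribution functions divided by $\epsilon_x$. This function has $L^1$ norm $w_1(\eta_x,\eta'_x)/\epsilon_x\le R$, and it is supported in a fixed compact interval. By weak-$*$ compactness of bounded sets of measures, along a further subsequence each $\zeta_x$ converges against all smooth test functions. Its limit is a compactly supported generalized function that vanishes on the constant function $1$.

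From here on, the symbols denote the limits. Equations (7) and (8) persist, with $(\eta'-\eta)/\Delta$ replaced by $0$. We also still have $\eta'_x=\eta_x+\epsilon_x\zeta_x$.

**Step 3: the contradiction.** By (1) and (7), the spaces $V_x=\operatorname{span}(\eta_x,\zeta_x)$ satisfy the hypotheses of Proposition 4.3. Consequently,
$$\sum_y(\alpha_y\eta'_y+\beta_y\zeta_y)=0\quad\Longrightarrow\quad\alpha_y=0\ \text{ and }\ \beta_y\zeta_y=0\ \text{ for all }y.\tag{9}$$
Indeed, each summand vanishes, and testing it against $1$ gives $\alpha_y=0$.

Let $Z=\{x\in S:\zeta_x=0\}$. Applying (9) to (8) gives $d=0$. Hence $q$ is nonzero and supported in $Z$, so $Z$ is nonempty. For $x\in Z$, applying (9) to (7) shows that $D_x=0$ and that $Q_x$ is supported in $Z$. The matrix $(Q_{xy})_{x,y\in Z}$ thus has all row sums equal to $1/\gamma$, and so has the eigenvalue $1/\gamma>1$.

Before the limit, however, this matrix was diagonally similar to the substochastic matrix $(P_{xy})_{x,y\in Z}$. Its spectral radius was at most $1$. This contradicts the continuity of the spectral radius. ∎

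*Proof of Corollary 4.4.* The set of models is compact and the objective is continuous, so a minimizer exists and can be chosen measurably. Let $\hat\eta$ be the empirical law and $F$ the distribution function of $\eta$. Then $c\Delta\le w_1(\eta,\eta')\le2w_1(\eta,\hat\eta)$, and
$$\mathbb E\,w_1(\eta,\hat\eta)\le\int\sqrt{F(s)(1-F(s))/K}\,ds\le\frac{R}{2\sqrt K}.\qquad∎$$

### A.4. Identification from One State

*Proof of Theorem 3.2.* Theorem 4.2 with $\mu=\mu'=\delta_o$ gives (i)⇒(ii). Since $\daleth(o)$ determines $\eta_o$, (ii) implies (iii). The reachable rows determine the law of the trajectory, so (iii) implies (iv).

Finally, suppose that $\gamma$ is resonant, and take the two chains of Example 3.3. Let the reward be an independent uniform sign at each visit to $x_1$, and zero elsewhere. The return has variance $\gamma^2$ in the first chain. In the second, its variance is
$$\sum_{k\ge0}\gamma^{2(a+1+kb)}<\Big(\sum_{k\ge0}\gamma^{a+1+kb}\Big)^2=\gamma^2.$$
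So (iv) fails. ∎

### A.5. Recurrent Source States

*Proof of Theorem 5.1.* Call a quantity *shared* if it is the same under $P$ and $P'$. Expectations start from $o$ unless indicated otherwise. Let
$$T=\inf\{t\ge1:X_t=o\},\qquad E=\sum_{t<T}\gamma^t\delta_{X_t}.$$

**Step 1: the law of $(T,E)$ is shared.** For a bounded function $r$, put $A=N(o)$, $G=\langle r,N\rangle$ and $B=\langle r,E\rangle$. On $\{T=\infty\}$ we have $A=1$. On $\{T<\infty\}$, the strong Markov property gives
$$A-1=\gamma^T\tilde A,\qquad G=B+\gamma^T\tilde G,$$
where $(\tilde A,\tilde G)$ is a copy of $(A,G)$ independent of $(T,B)$. So for $k\ge1$ and $j\ge0$,
$$\mathbb E[(A-1)^kG^j]=\sum_{i=0}^j\binom ji\,\mathbb E[\gamma^{(k+i)T}B^{j-i};\,T<\infty]\;\mathbb E[A^kG^i].$$
All moments of $(A,G)$ are shared, and $\mathbb E[A^k]\ge1$. Solving for the term $i=0$ and inducting on $j$ shows that $\mathbb E[\gamma^{kT}B^j;T<\infty]$ is shared for all $k\ge1$ and $j\ge0$.

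These are the values of the power series $\sum_tu^t\,\mathbb E[B^j;T=t]$ at the points $u=\gamma^k$, which accumulate at $0$. Its coefficients are therefore shared. Since $B$ is bounded and $r$ is arbitrary, the law of $E$ on each event $\{T=t\}$ is shared, by the Cramér–Wold theorem. In particular, $o$ is recurrent for $P'$, and the set $\mathcal C$ of reachable states other than $o$ is shared.

**Step 2: one state at a time.** For $u\in(0,1)$, $x\in\mathcal C\cup\{o\}$ and $y\in\mathcal C$, define
$$g_{xy}(u)=\sum_{t\ge0}u^t\Pr\nolimits_x(X_t=y,\ t<T),\qquad f_y=g_{oy},\qquad h_y(u)=\mathbb E_y[u^T].$$
The functions $f_y,g_{yy},h_y$ are positive. By Step 1, the functions $H_j(u)=\mathbb E[u^TE(y)^j;\,E(y)>0]$ are shared. Split the excursion at its first visit to $y$, at any one visit, and at any two visits, respectively. This gives
$$H_0(u)=\frac{f_y(u)h_y(u)}{g_{yy}(u)},\qquad H_1(u)=f_y(\gamma u)h_y(u),\qquad H_2(u)=f_y(\gamma^2u)\big(2g_{yy}(\gamma u)-1\big)h_y(u).$$
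It follows that
$$\frac{H_2(u)H_0(\gamma u)}{H_1(u)H_1(\gamma u)}=2-\frac1{g_{yy}(\gamma u)},\qquad\frac{H_1(u)}{H_0(u)g_{yy}(u)}=\frac{f_y(\gamma u)}{f_y(u)}.$$
The first identity shows that the power series $g_{yy}$ is shared. The second then shows that the ratio $f'_y/f_y$ is invariant under $u\mapsto\gamma u$, where the prime still refers to $P'$. This ratio is meromorphic at $0$, so its Laurent series is constant. Using $H_1$, we obtain a constant $\theta>0$ with
$$f'_y=\theta f_y,\qquad h'_y=h_y/\theta.\tag{10}$$
By recurrence, $h_y(u)$ and $h'_y(u)$ both tend to $1$ as $u\uparrow1$. Hence $\theta=1$, and $f_y,h_y$ are shared.

**Step 3: pairs of states.** Let $y,z\in\mathcal C$ be distinct, named so that the order of vanishing of $f_y$ at $0$ is at most that of $f_z$. Restricting $f_y$ and $h_y$ to paths that avoid $z$ gives
$$\hat f=f_y-\frac{f_z\,g_{zy}}{g_{zz}},\qquad\hat h=h_y-\frac{g_{yz}\,h_z}{g_{zz}}.\tag{11}$$
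Since $g_{zy}(0)=g'_{zy}(0)=0$, both $\hat f$ and $\hat f'$ have the same lowest-order term as $f_y$.

Let $\hat H_j$ be $H_j$ with the expectation further restricted to $\{E(z)=0\}$. These functions are shared. They satisfy the formulas of Step 2 with all paths restricted to avoid $z$.

If $\hat H_1\not\equiv0$, the derivation of (10) gives $\hat f'=\theta\hat f$ and $\hat h'=\hat h/\theta$ for some $\theta>0$. The lowest-order terms force $\theta=1$. By (11), both $g_{zy}$ and $g_{yz}$ are shared.

If $\hat H_1\equiv0$, then $\hat h=\hat h'=0$, so $g_{yz}$ is shared by (11). The identity
$$\mathbb E[u^TE(y)E(z)]=f_y(\gamma^2u)\,g_{yz}(\gamma u)\,h_z(u)+f_z(\gamma^2u)\,g_{zy}(\gamma u)\,h_y(u)$$
then shows that $g_{zy}$ is shared as well.

**Step 4: reading off the kernel.** For $y,z\in\mathcal C$, possibly equal, the coefficients of $u$ in $f_y$, $g_{yz}$ and $h_y$ are $P_{oy}$, $P_{yz}$ and $P_{yo}$. Finally, $P_{oo}=\Pr(T=1)$. All reachable rows are therefore shared. ∎
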